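# Minimax Rates for Least Concave Regression with Nonclassical Measurement Error in the Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under monotone nonclassical measurement error in the outcome, conditional means reveal only the ordered level sets of the regression function. One proposal for fixing its scale is to require that it be least concave. We determine the statistical cost of this normalization. We consider increasing, least concave functions on $[0,1]^d$, $d\ge2$, in a sufficiently large Hölder ball of order $\alpha\ge 2$, with a small lower bound $\kappa\ge0$ on the curvature of their level sets. Errors are sub-Gaussian, and the design density and the slopes of the function and of the unknown link are bounded away from zero. In every $L^p$ norm, the minimax rate is
$$\min\Big\{1,\ \kappa^{-1}(\log n/n)^{(\alpha-2)/(2\alpha+d)}\Big\}.$$
Uniformly consistent estimation is thus impossible when $\alpha=2$ or $\kappa=0$, although the level sets can be estimated at the usual nonparametric rate. The lower bound persists when the link is one of two known smooth functions. A sieve estimator based on local rank comparisons attains it without knowledge of $\kappa$ and without continuity of the link.

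*Keywords:* nonclassical measurement error, generalized regression, least concave utility, ill-posedness, minimax lower bound.

## 1 Introduction

Reported outcomes are often distorted in a way that depends on their true value. If the distortion is monotone on average, the data still order the covariate values correctly. The magnitude of an effect, however, can only be recovered through a normalization, and the precision of the resulting estimates depends on which one is used.

We study this dependence in the model of Breunig and Martin (2020). A latent outcome satisfies $Y^*=g(Z)+U$ and is observed only through a contaminated report $Y$. Under their exclusion, monotonicity and exogeneity conditions,
$$\mathbf E[Y\mid Z=z]=H(g(z)) \tag{1.1}$$
for an unknown increasing link $H$. They obtain point identification from additive separability, and name homogeneity and least concavity as restrictions that can take its place. Least concavity is attractive because it places no further restriction on the level sets of a concave function. Breunig and Martin bound the error of their sieve rank estimator in terms of a measure of ill-posedness, and remark that this measure depends on the normalization. They do not evaluate it under least concavity, and they prove no lower bound.

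We find the minimax rate under least concavity. The function $g$ is increasing on $[0,1]^d$, $d\geq 2$, lies in a large Hölder ball of order $\alpha\ge2$, and has level sets with curvature of order at least $\kappa$, where $\kappa$ is small. We assume sub-Gaussian errors and positive lower bounds on the design density and on the slopes of $g$ and $H$. Put
$$s_n=\Big(\frac{\log n}{n}\Big)^{1/(2\alpha+d)},\qquad \epsilon_n=s_n^{\alpha},\qquad \rho_n=s_n^{\alpha-2}.$$
The level sets of $g$ can be estimated at rate $\epsilon_n$, the usual sup-norm rate without measurement error. For $g$ itself, the minimax rate is $\min\{1,\rho_n/\kappa\}$. The sequence $\rho_n$ is the rate for estimating a Hessian in the sup norm (Stone, 1982). Here it is unavoidable, including its logarithm, even for estimating $g$ at the center of the cube or in $L^1$.

The convergence rates of Breunig and Martin are stated for a fixed distribution, so we also prove a lower bound of that type. For fixed small $\kappa>0$, no estimator converges at a rate $o(\rho_n)$ under every fixed distribution in the model. For $\alpha=2$ this excludes even logarithmic rates.

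**Literature.** Least concave representations are due to Debreu (1976). Their description through second derivatives goes back to Fenchel (1953) and Kannai (1977); see also Rockafellar (n.d.). The closest statistical work is Matzkin (1990), who proposes consistent estimation of the least concave representative when only level sets are identified; see also Matzkin (1994, 2007). We know of no earlier convergence rate or minimax lower bound for this object.

Rates are available under other normalizations. Horowitz and Mammen (2007) show that an unknown smooth link does not slow the estimation of additive components. Lewbel and Linton (2007) treat homothetically separable functions. Chambers, Echenique and Lambert (2023) give finite-sample bounds for utilities normalized along the diagonal. Our estimator combines the rank principle of Han (1987) and Cavanagh and Sherman (1998) with the idea of selecting the most regular function compatible with the data, as in Donoho (1988).

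The lower bound uses priors with matching moments, a method of Lepski, Nemirovski and Spokoiny (1999) developed by Cai and Low (2011) and Wu and Yang (2019). The main new ingredient is geometric. We construct two families of smooth, exactly least concave functions that have almost the same level sets but different scales.

Section 2 states the assumptions and a quantitative identification result. Section 3 introduces the estimator and gives the upper and lower bounds. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model Setup and Identification

We omit control variables. Suppose that $U$ is independent of $Z$ and that $\mathbf E[Y\mid Y^*,Z]=h(Y^*)$ for a nondecreasing $h$. Then (1.1) holds with $H(t)=\mathbf E\,h(t+U)$. Conversely, every model (1.1) with increasing $H$ arises in this way, for instance with $U=0$ and $h=H$. We therefore state our assumptions directly for (1.1).

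Fix $d\ge2$, $\alpha\ge2$ and $L\ge1$, and write $\mathbf 1=(1,\dots,1)^\top$. The norm $\|f\|_\alpha$ is the maximum of the sup norms of the derivatives of $f$ up to order $\lfloor\alpha\rfloor$, which are required to be continuous. For noninteger $\alpha$, the maximum also includes the Hölder constants of the highest derivatives with exponent $\alpha-\lfloor\alpha\rfloor$. The $L^p$ norms refer to Lebesgue measure on $[0,1]^d$. The positive constants $c,C$ depend only on $(\alpha,d,L)$ and may change from line to line.

**Assumption 1 (Sampling and Link).**

(i) The observations $(Y_l,Z_l)$, $l\le n$, are i.i.d. and satisfy (1.1), and $Z$ has a density on $[0,1]^d$ that is at least $1/L$.

(ii) The error $\zeta=Y-\mathbf E[Y\mid Z]$ satisfies $\mathbf E[\exp(t\zeta)\mid Z]\le\exp(Lt^2)$ for all $t$.

(iii) $H(t_2)-H(t_1)\ge(t_2-t_1)/L$ for $0\le t_1\le t_2\le1$.

Assumption 1 allows for heteroscedasticity, discrete outcomes and links with jumps. Part (iii) holds for some $L$ whenever $h$ is nonconstant and $U$ has a continuous positive density. This covers rounded reports.

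**Assumption 2 (Smoothness and Monotonicity).** We have $\|g\|_\alpha\le L$, $\partial_kg\ge0$ for all $k$, and $\mathbf 1^\top\nabla g\ge1/L$. Moreover, $g(0)=0$ and $g(\mathbf 1)=1$.

The last two conditions fix location and scale. Under Assumption 2 we may define
$$\Gamma_g(t)=g(t\mathbf 1),\qquad \psi_g=\Gamma_g^{-1}\circ g .$$
The function $\psi_g$ labels each level set by the point where it meets the diagonal. It is invariant under increasing transformations of $g$ and represents the ordinal information in (1.1).

A concave function $g$ is *least concave* if every strictly increasing $m$ for which $m\circ g$ is continuous and concave is itself concave.

**Assumption 3 (Least Concavity).**

(i) $g$ is least concave on $[0,1]^d$.

(ii) For a given $\kappa\in[0,1]$, we have $v^\top\nabla^2g(z)v\le-\kappa|v|^2$ whenever $v^\top\nabla g(z)=0$.

Part (ii) bounds the curvature of the level sets from below. For $\kappa=0$ it follows from part (i). Let $\mathcal G(\kappa)$ be the set of functions satisfying Assumptions 2 and 3, and let $\mathcal P(\kappa)$ be the set of distributions of $(Y,Z)$ satisfying Assumptions 1–3.

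The next lemma is a version of the classical second-order description of least concavity. We prove it for completeness.

**Lemma 2.1.** *Let $g$ be concave and satisfy Assumption 2.*

*(i) Suppose that for every $t\in(0,1)$ there are an interior point $z$ and a vector $v$ with $g(z)=t$, $\nabla^2g(z)v=0$ and $v^\top\nabla g(z)\ne0$. Then $g$ is least concave.*

*(ii) Suppose that Assumption 3 holds with $\kappa>0$. Then for every $t\in[0,1]$ there are a point $z$ and a unit vector $v$ with $g(z)=t$, $\nabla^2g(z)v=0$ and $(v^\top\nabla g(z))^2\ge c\kappa$.*

By definition, two least concave functions with the same ordered level sets are affinely related. Hence $\psi_g$ determines $g$. The following theorem quantifies this.

**Theorem 2.2.** *Let $\alpha>2$ and $\kappa\in(0,1]$. For all $g_1,g_2\in\mathcal G(\kappa)$,*
$$\|g_1-g_2\|_\infty\le\frac C\kappa\,\|\psi_{g_1}-\psi_{g_2}\|_\infty^{1-2/\alpha}.$$

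**Example 2.1 (Weak Quasi-Linear Covariate).** Let $d=2$ and $q(z_2)=2z_2-z_2^2/2$. For small $\sigma>0$, the function $(\sigma z_1+q(z_2))/(\sigma+3/2)$ is least concave by Lemma 2.1 (i). Its level sets have curvature of order $\sigma^2$. As $\sigma\to0$ it converges to $2q(z_2)/3$, whereas the least concave function with the limiting level sets is $z_2$. Some condition on curvature is therefore needed in Theorem 2.2.

## 3 Estimation and Asymptotic Properties

### 3.1 The Local Rank Estimator

If a candidate orders the covariates correctly, then regions that it ranks higher have larger mean outcomes. We check this implication on small cubes. Within each cube we average over thin slabs of the candidate's level sets and give all slabs equal weight. This makes the comparison valid for every monotone link and every admissible design density.

Write $s=s_n$ and $\epsilon=\epsilon_n$. Let $\mathcal X=\epsilon\mathbb Z^d\cap[s,1-s]^d$ and $A_x=x+[-s,s]^d$. For each $x\in\mathcal X$, partition $\{\psi_\phi:\phi\in\mathcal G(0)\}$ into the smallest possible number of sets of diameter at most $\epsilon$ in the sup norm on $A_x$. This number is at most $n^C$, as shown in the appendix. Choose one representative from each set, and let $\phi_x$ denote the representative of $\psi_\phi$.

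Put $J=\lfloor s/(10dL^2\epsilon)\rfloor$. Call an integer $i$ *admissible* for $(x,\phi)$ if $|i\epsilon-\phi_x(x)|\le5\epsilon$. For such $i$, define
$$\bar Y(x,\phi,i)=\frac1J\sum_{k=0}^{J-1}\operatorname{ave}\big\{Y_l:\ Z_l\in A_x,\ \lfloor\phi_x(Z_l)/\epsilon\rfloor=i+k\big\},$$
where an empty average is zero. Our criterion is the largest rank reversal,
$$\mathcal Q_n(\phi)=\max\big\{\bar Y(x_1,\phi,i_1)-\bar Y(x_2,\phi,i_2)\big\},$$
with the maximum taken over $x_1,x_2\in\mathcal X$ and admissible $i_1,i_2$ satisfying $i_2\ge i_1+3$.

The criterion depends on $\phi$ only through $(\phi_x)_{x\in\mathcal X}$, which divides $\mathcal G(0)$ into finitely many classes. Let $\kappa(\phi)$ be the largest $\kappa$ with $\phi\in\mathcal G(\kappa)$. From each class, choose a member whose value of $\kappa(\phi)$ is at least half the supremum over the class. These members form a finite sieve $\mathcal G_n$. For a constant $M$, the estimator is
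$$\widehat g=\arg\max\big\{\kappa(\phi):\ \phi\in\mathcal G_n,\ \mathcal Q_n(\phi)\le2M\epsilon_n\big\}. \tag{3.1}$$
Ties are broken by a fixed rule, and a fixed element of $\mathcal G_n$ is returned if no candidate is feasible. The estimator uses $\alpha$ and $L$ but not $\kappa$. It serves to establish the rate, and we do not claim that it can be computed efficiently.

### 3.2 Convergence Rate

We interpret $\rho_n/0$ as $\infty$.

**Theorem 3.1.** *Let $M$ be a sufficiently large constant depending only on $(\alpha,d,L)$. For all large $n$ and all $\kappa\in[0,1]$,*
$$\sup_{P\in\mathcal P(\kappa)}\mathbf E_P\|\psi_{\widehat g}-\psi_g\|_\infty\le C\epsilon_n,\qquad \sup_{P\in\mathcal P(\kappa)}\mathbf E_P\|\widehat g-g\|_\infty\le C\min\Big\{1,\frac{\rho_n}\kappa\Big\}.$$

The first bound shows that the ordinal part of the problem is not ill-posed. Our main result is that the loss in the second bound cannot be avoided.

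**Theorem 3.2.** *There are positive constants $L_0,\kappa_0,c,n_0$, depending only on $(\alpha,d)$, such that for $L\ge L_0$, $\kappa\in[0,\kappa_0]$ and $n\ge n_0$,*
$$\inf_{\widetilde g}\sup_{P\in\mathcal P(\kappa)}P\Big(\|\widetilde g-g\|_{L^1}\ge c\min\Big\{1,\frac{\rho_n}\kappa\Big\}\Big)\ge\frac13,$$
*where the infimum is over all estimators. The same bound holds for the loss $|\widetilde g(\mathbf 1/2)-g(\mathbf 1/2)|$.*

*Both bounds remain valid if $Z$ is uniform, $\zeta$ is standard normal and independent of $Z$, and $H$ is known to be either the identity or one given $C^\infty$ function, depending on $(n,\kappa)$, with $H(0)=0$ and $H(1)=1$.*

The identity link corresponds to classical measurement error. Both links leave the conditional mean undistorted at $z=0$ and $z=\mathbf 1$, so the two-point condition in Assumption 5 (ii) of Breunig and Martin (2020) does not help.

**Remark 3.1 (Source of the Ill-Posedness).** By Lemma 2.1, one point with a singular Hessian on each level set suffices to determine the scale of $g$. Start from a function that is slightly too concave. Perturbations of width $s$ and height $s^\alpha$ can create such points, and thereby change the least concave scale by $s^{\alpha-2}/\kappa$ on a set of fixed volume. They need only occupy a small part of each level set, and their locations are unknown. This hiding produces the logarithm in $\rho_n$.

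The unfavorable distributions in Theorem 3.2 change with $n$. The next result shows that slow convergence also occurs at a single distribution. We take $L_0$ large enough for both theorems.

**Theorem 3.3.** *Let $L\ge L_0$. For every sequence of estimators $\widetilde g_n$ and every positive sequence $a_n\to0$, there is a fixed $P\in\mathcal P(\kappa_0)$, with uniform $Z$ and standard normal errors, such that*
$$\limsup_{n\to\infty}P\big(\|\widetilde g_n-g\|_{L^1}\ge a_n\rho_n\big)\ge\frac12 .$$

Corollary 3.3 of Breunig and Martin (2020) gives the rate $n^{-\alpha/(2\alpha+2\gamma+d)}$ when the problem is mildly ill-posed of degree $\gamma$, and a logarithmic rate when it is severely ill-posed. We can now say which such rates are possible throughout the least concave model.

**Corollary 3.4.** *Let $L\ge L_0$.*

1. *For $1\le p\le\infty$, uniformly in $\kappa\in[0,\kappa_0]$,*
$$\inf_{\widetilde g}\sup_{P\in\mathcal P(\kappa)}\mathbf E_P\|\widetilde g-g\|_{L^p}\asymp\min\Big\{1,\ \frac1\kappa\Big(\frac{\log n}n\Big)^{\frac{\alpha-2}{2\alpha+d}}\Big\}.$$
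2. *Let $\alpha>2$ and $\gamma\geq0$. An estimator with $\|\widetilde g_n-g\|_{L^2(Z)}=O_p(n^{-\alpha/(2\alpha+2\gamma+d)})$ under every $P\in\mathcal P(\kappa_0)$ exists if and only if $\gamma>(2\alpha+d)/(\alpha-2)$.*
3. *Let $\alpha=2$. For no sequence $r_n\to0$ is there an estimator with $\|\widetilde g_n-g\|_{L^2(Z)}=O_p(r_n)$ under every $P\in\mathcal P(\kappa_0)$.*

This does not contradict their bound, which rests on high-level conditions and a distribution-dependent measure of ill-posedness. It limits what any bound of that form can deliver under least concavity, whatever estimator is used.

## 4 Conclusion

Least concavity restores point identification under monotone measurement error in the outcome. In the smooth, monotone model studied here, it costs two derivatives and a factor equal to the inverse curvature of the level sets. Both costs come from the normalization, since the level sets themselves are estimable at the usual rate. Our results concern the worst case over the model with known smoothness. Faster rates may be possible on subclasses, for example when each level set contains a single, well-separated point with a singular Hessian.

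## A Proofs and Technical Results

We use two standard facts about Hölder norms on a cube (Hörmander, 1976, Appendix A). First, bounds on $\|\cdot\|_\alpha$ are preserved, up to constants, under composition and under inversion of a univariate function whose derivative is bounded away from zero. Second, for $j\in\{1,2\}$,
$$\|\nabla^jf\|_\infty\le C\|f\|_\infty^{1-j/\alpha}\|f\|_\alpha^{j/\alpha}. \tag{A.1}$$
Under Assumption 2 we have $1/L\le\Gamma_g'\le dL$. Hence
$$\|\psi_g\|_\alpha\le C,\qquad\partial_k\psi_g\ge0,\qquad\frac1{dL^2}\le\mathbf 1^\top\nabla\psi_g\le dL^2,\qquad\psi_g(t\mathbf 1)=t. \tag{A.2}$$

**Proof of Lemma 2.1.** (i) Let $m\circ g$ be continuous and concave. Since $m(t)=(m\circ g)(\Gamma_g^{-1}(t)\mathbf 1)$, the function $m$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$.

Fix $t\in(0,1)$ and scale $v$ so that $v^\top\nabla g(z)=1$. Then $g(z\pm xv)=t\pm x+o(x^2)$, and concavity of $m\circ g$ gives
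$$m(t+x)+m(t-x)-2m(t)\le o(x^2).$$
If $m$ were not concave, then for small $\eta>0$ the function $m(t)-\eta t^2$ would lie strictly below one of its chords somewhere. At an interior minimum of its difference from that chord, the left side above would be at least $2\eta x^2$. This is a contradiction.

(ii) Suppose that $\nabla^2g$ is nonsingular on $\{g=t\}$. By compactness, it is uniformly negative definite on $\{|g-t|\le\eta\}$ for some $\eta>0$. Choose $m$ with $m'\ge1$ such that $m''\ge0$ is nonzero, small, and supported in $(t-\eta,t+\eta)\cap(0,1)$. Then
$$\nabla^2(m\circ g)=m'(g)\nabla^2g+m''(g)\nabla g\nabla g^\top$$
is negative semidefinite, although $m$ is not concave. This contradicts least concavity.

Hence $\nabla^2g(z)v=0$ for some $z$ with $g(z)=t$ and some unit vector $v$. Write $v=v_T+a\nu$, where $\nu=\nabla g(z)/|\nabla g(z)|$ and $v_T\perp\nu$. Then
$$\kappa(1-a^2)\le-v_T^\top\nabla^2g(z)v_T=-a^2\nu^\top\nabla^2g(z)\nu\le dLa^2 .$$
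Thus $a^2\ge\kappa/(dL+1)$. The claim follows from $|\nabla g|\ge1/(L\sqrt d)$. ∎

**Proof of Theorem 2.2.** Put $\Delta=\|\psi_{g_1}-\psi_{g_2}\|_\infty\le1$ and $T=\Gamma_{g_1}\circ\Gamma_{g_2}^{-1}$. The function
$$E=g_1-T\circ g_2=\Gamma_{g_1}\circ\psi_{g_1}-\Gamma_{g_1}\circ\psi_{g_2}$$
satisfies $\|E\|_\infty\le C\Delta$ and $\|E\|_\alpha\le C$. By (A.1), $\|\nabla^2E\|_\infty\le C\Delta^{1-2/\alpha}$.

For $t\in[0,1]$, take $z$ and $v$ from Lemma 2.1 (ii), applied to $g_2$. Concavity of $g_1$ gives
$$T''(t)\,(v^\top\nabla g_2(z))^2=v^\top\nabla^2g_1(z)v-v^\top\nabla^2E(z)v\le C\Delta^{1-2/\alpha}.$$
Hence $T''\le B:=C\kappa^{-1}\Delta^{1-2/\alpha}$. Since $T$ fixes $0$ and $1$, it follows that $T(t)\ge t-B/8$.

Exchanging $g_1$ and $g_2$ gives $T^{-1}(t)\ge t-B/8$. Therefore $|T(t)-t|\le B/8$ for all $t$, and $\|g_1-g_2\|_\infty\le C\Delta+B/8$. ∎

**Proof of Theorem 3.1.** *Step 1: the number of statistics.* By (A.2), on $A_x$ we can write $\psi_\phi(z)$ as its Taylor polynomial at $x$ plus $\epsilon R((z-x)/s)$. Here $R$ ranges over a fixed bounded set of Lipschitz functions on $[-1,1]^d$, which is totally bounded in the sup norm. Round the Taylor coefficients to multiples of $c\epsilon$, and approximate $R$ within $1/4$ from a fixed finite set. This gives a partition into at most $n^C$ sets of diameter at most $\epsilon$. Consequently, there are at most $n^C$ distinct statistics $\bar Y(x,\phi,i)$.

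*Step 2: stochastic error.* Let $|\tilde x-x|_\infty\le s/(4d^2L^4)$. The segment $\tilde x+t\mathbf 1$, $|t|\le s/2$, lies in $A_x$. By (A.2), $\phi_x$ increases along it at speed at most $dL^2$ and takes every value within $s/(4dL^2)$ of $\phi_x(x)$. For large $n$, these values include those of all slabs in $\bar Y(x,\phi,i)$. By Fubini's theorem, each slab has volume at least $c\epsilon s^{d-1}$.

We have $n\epsilon s^{d-1}=s^{-\alpha-1}\log n$. By Chernoff's inequality and a union bound, with probability at least $1-1/n$ every slab contains at least $cn\epsilon s^{d-1}$ observations. Given such a design, $\bar Y(x,\phi,i)$ minus its conditional mean is a linear combination of the independent errors $\zeta_l$. Its squared weights sum to at most
$$\frac C{Jn\epsilon s^{d-1}}\le\frac C{ns^d}=\frac{C\epsilon^2}{\log n}.$$
By Assumption 1 (ii) and another union bound, for large $M$ all statistics are within $M\epsilon$ of their conditional means, with overall probability at least $1-2/n$. We work on this event.

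*Step 3: feasibility.* The regression function is $(H\circ\Gamma_g)\circ\psi_g$, and $H\circ\Gamma_g$ increases with slope at least $L^{-2}$. On slab $k$ of $\bar Y(x,\phi,i)$,
$$(i+k-1)\epsilon\le\psi_\phi\le(i+k+2)\epsilon. \tag{A.3}$$
Take $\phi=g$ and $i_2\ge i_1+3$. For each $k$, the regression function on slab $k$ of the second statistic is then at least as large as on slab $k$ of the first. Hence $\mathcal Q_n(g)\le2M\epsilon$. The sieve element in the class of $g$ is therefore feasible, and $\kappa(\widehat g)\ge\kappa/2$.

*Step 4: distant candidates are infeasible.* Let $D=\psi_\phi-\psi_g$, and suppose that $\Delta=\|D\|_\infty\ge C_*\epsilon$ for a large constant $C_*$. By (A.1),
$$s\|\nabla D\|_\infty\le Cs\Delta^{1-1/\alpha}\le CC_*^{-1/\alpha}\Delta .$$
Thus $D$ varies by at most $\Delta/4$ between points at sup-distance at most $3s$.

Take $z^*$ with $|D(z^*)|=\Delta$, and $x\in\mathcal X$ within sup-distance $2s$ of $z^*$. By (A.2), $\psi_\phi(x)$ lies between the smallest and the largest coordinate of $x$. So there is a diagonal point $x_0=i\epsilon\mathbf 1\in\mathcal X$ with $|i\epsilon-\psi_\phi(x)|\le\epsilon$. The index $i$ is admissible at $x_0$, and $i\pm3$ are admissible at $x$. Since $D(x_0)=0$, we have $|D|\le\Delta/4$ on $A_{x_0}$.

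Suppose that $D(z^*)=\Delta$, so that $D\ge3\Delta/4$ on $A_x$. By (A.3), the values of $\psi_g$ on slab $k$ of $\bar Y(x_0,\phi,i)$ exceed those on slab $k$ of $\bar Y(x,\phi,i+3)$ by at least $\Delta/2-6\epsilon\ge\Delta/4$. For large $C_*$,
$$\mathcal Q_n(\phi)\ge\bar Y(x_0,\phi,i)-\bar Y(x,\phi,i+3)\ge\frac\Delta{4L^2}-2M\epsilon>2M\epsilon .$$
If $D(z^*)=-\Delta$, the same bound holds for $\bar Y(x,\phi,i-3)-\bar Y(x_0,\phi,i)$.

It follows that $\|\psi_{\widehat g}-\psi_g\|_\infty\le C_*\epsilon$. If $\alpha>2$ and $\kappa>0$, Theorem 2.2 with $\kappa/2$ gives $\|\widehat g-g\|_\infty\le C\rho_n/\kappa$. Both losses are always at most one. This covers the exceptional event, and also the second bound when $\alpha=2$ or $\kappa=0$. ∎

**Proof of Theorem 3.2.** Constants in this proof depend only on $(\alpha,d)$. We use Lemmas A.1 and A.2, which are stated and proved at the end of the appendix.

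Write $z=(z_1,y)$ and $v=(v_1,v_y)$, and let $e_1,e_2$ be the first two unit vectors. For $0<\sigma\le1/20$, define
$$q(y)=\sum_{k=2}^d\Big(2z_k-\frac{z_k^2}2\Big),\qquad u(z)=\sigma z_1+q(y),\qquad I=\tfrac78(d-2)+\big[\tfrac15,\tfrac3{10}\big],$$
$$R=\{z\in[0,1]^d:\ z_1\ge\tfrac34,\ z_2\le\tfrac14\},\qquad S=\big[\tfrac14,\tfrac12\big]^d .$$
Call $f$ *$\eta$-regular* if, everywhere on the cube and for all $k\geq2$ and all $v$,
$$1-\eta\le\frac{\partial_1f}\sigma\le2+\eta,\qquad1-\sigma-\eta\le\partial_kf\le2+\eta,\qquad v^\top\nabla^2f\,v\le-(1-\eta)|v_y|^2 .$$
Write $[f]=(f-f(0))/(f(\mathbf 1)-f(0))$.

If $f$ is $1/2$-regular, then $c\le f(\mathbf 1)-f(0)\le C$, and $v^\top\nabla f=0$ implies $|v_y|\ge c\sigma|v|$. If also $\|f\|_\alpha\le C$, then $[f]$ is concave, satisfies Assumption 2 for large $L$, and satisfies Assumption 3 (ii) with $\kappa=c_0\sigma^2$. Here $c_0\in(0,1]$ depends only on $d$. We set $\kappa_0=c_0/400$.

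*Step 1: a base function.* Fix a smooth probability density $\omega$ supported in $I$. Let $0<\lambda\le\lambda_0$, where $\lambda_0$ is a small constant. Define
$$\delta=16\|\omega\|_\infty\sigma^2\lambda,\qquad\Lambda(0)=0,\quad\Lambda'(t)=\exp\Big(\lambda\int_{-\infty}^t\omega\Big),\qquad G(z)=u(z)-\frac\delta2z_1^2 .$$
For any $r\in C^2$,
$$\nabla^2(\Lambda\circ r)=\Lambda'(r)\big\{\nabla^2r+\lambda\omega(r)\nabla r\nabla r^\top\big\}. \tag{A.4}$$
If $|\partial_1r|\le2\sigma$ and $|\partial_kr|\le3$ for $k\geq2$, then
$$\lambda\omega(r)(v^\top\nabla r)^2\le\frac\delta2v_1^2+C\lambda|v_y|^2 . \tag{A.5}$$
It follows that
$$f_1(z)=\Lambda(q(y))+\sigma\big(2z_1-z_2-\tfrac14\big)\qquad\text{and}\qquad f_2=\Lambda\circ G$$
are both $C\lambda$-regular.

We join them by the standard device of a smoothed minimum. Put $w=(f_1-f_2)/\sigma$. With $x=\sigma z_1-\delta z_1^2/2$,
$$w=2z_1-z_2-\tfrac14-\frac x\sigma\int_0^1\Lambda'(q(y)+tx)\,dt .$$
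Hence $\|w-(z_1-z_2-\frac14)\|_\alpha\le C\lambda$, uniformly in $\sigma$. Let $\varphi$ be smooth and convex, with $\varphi(t)=\max(t,0)$ for $|t|\ge1/8$. Define
$$f_0=f_1-\sigma\varphi(w),\qquad r_0=\Lambda^{-1}\circ f_0 . \tag{A.6}$$
With $p=\varphi'(w)\in[0,1]$, we have
$$\nabla f_0=(1-p)\nabla f_1+p\nabla f_2,\qquad\nabla^2f_0=(1-p)\nabla^2f_1+p\nabla^2f_2-\sigma\varphi''(w)\nabla w\nabla w^\top .$$
So $f_0$ is $C\lambda$-regular. The same holds for $r_0$, because $\Lambda^{-1}$ is concave with slope in $[e^{-\lambda},1]$. Both functions have bounded $\|\cdot\|_\alpha$ norm.

For small $\lambda_0$, we have $w\le-1/8$ near the diagonal and $w\ge1/8$ on $R$. Therefore
$$f_0=f_1\ \text{ near the diagonal},\qquad r_0=G\ \text{ on }R. \tag{A.7}$$

*Step 2: perturbations.* Let $s>0$ be small. Consider the integer pairs $(i,j)$ with
$$is\in I,\qquad 2js\in[\tfrac34+s,\,1-s],\qquad j\equiv i \pmod 4 .$$
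For each pair there is a unique point $z^{ij}=(2js,z_2,\frac12,\dots,\frac12)$ with $z_2\in[\frac1{16},\frac3{16}]$ and $G(z^{ij})=is$. Indeed, $G-\frac78(d-2)$ increases in $z_2$, is below $1/5$ at $z_2=1/16$, and is above $3/10$ at $z_2=3/16$.

Call $z^{ij}+(-s,s)^d$ a *cell*. The cells lie in $R$. They are disjoint: this is clear for different $j$, and for equal $j$ it follows from $|i_1-i_2|\ge4$ and $\partial_2G\le2$. The cells with a common $i$ form a *group*. There are at most $s^{-2}$ cells, and each group contains at least $c/s$ of them.

With $b$ from Lemma A.1 and $\theta_{ij}\in[0,1]$, put
$$r_\theta(z)=r_0(z)+\delta s^2\sum_{i,j}\theta_{ij}\,b\Big(\frac{z-z^{ij}}s\Big).$$
We will ensure that $\delta\le s^{\alpha-2}$, so that $\|r_\theta\|_\alpha\le C$. The perturbation changes the gradient by $O(\delta s)$. On cell $(i,j)$, Lemma A.1 (i) gives
$$v^\top\nabla^2r_\theta\,v\le-(1-\theta_{ij})\delta v_1^2-(1-C\delta)|v_y|^2 . \tag{A.8}$$
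Thus every $r_\theta$ is $C\lambda$-regular. We take $\lambda_0$ small enough that all functions called $C\lambda$-regular in this proof are $1/2$-regular.

*Step 3: two families of least concave functions.* Call $\theta$ *complete* if every group contains a cell with $\theta_{ij}=1$. We check the condition of Lemma 2.1 (i), with $v=e_1$, for two families.

First, let $\theta$ be complete and put $g_{0,\theta}=[r_\theta]$. If $\theta_{ij}=1$, Lemma A.1 (ii) shows that $\nabla^2r_\theta\,e_1=0$ on the segment $z^{ij}+xe_2$, $|x|\le3s/4$. On this segment $\partial_2G\ge7/4$ and $r_\theta=G+O(\delta s^2)$, so $r_\theta$ takes every value within $s$ of $is$. This covers all levels in $I$.

For a level $t\notin I$, take the point on the diagonal where $r_\theta=t$. Near this point $r_\theta=\Lambda^{-1}\circ f_1$. Since $(\Lambda^{-1})''(\Lambda(t))=0$ and $\nabla^2f_1\,e_1=0$, we again have $\nabla^2r_\theta\,e_1=0$. Hence $g_{0,\theta}\in\mathcal G(c_0\sigma^2)$.

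Second, let all $\theta_{ij}\le1/2$ and put $g_{1,\theta}=[\Lambda\circ r_\theta]$. Outside the cells, $\Lambda\circ r_\theta=f_0$. Inside them, (A.4), (A.5) and (A.8) show that it satisfies the bounds of $C\lambda$-regularity. Near the diagonal, which meets every level set, it equals $f_1$. Hence $g_{1,\theta}\in\mathcal G(c_0\sigma^2)$.

In both families, let $Z$ be uniform and $Y=[r_\theta](Z)+\zeta$, with $\zeta$ standard normal and independent of $Z$. Then $[r_\theta]=H_\xi\circ g_{\xi,\theta}$ for $\xi\in\{0,1\}$. Here $H_0$ is the identity, and $H_1$ is $\Lambda^{-1}$ composed with affine maps. The function $H_1$ does not depend on $\theta$, fixes $0$ and $1$, and has slope in $[e^{-\lambda},e^\lambda]$. All these distributions therefore belong to $\mathcal P(c_0\sigma^2)$.

*Step 4: separation.* No cell meets $S$. On $S$, the two families thus reduce to two fixed functions, $g_0$ and $g_1=T\circ g_0$, where $T=H_1^{-1}$.

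The function $T$ is convex, fixes $0$ and $1$, and satisfies $T'(1)=e^\lambda T'(0)$. So $\int_0^1T''\ge c\lambda$. Since $r_0(0)\le0$ and $r_0(\mathbf 1)\ge\frac32(d-1)$, the support of $T''$ lies in a fixed compact subset of $(0,1)$. Consequently,
$$t-T(t)=\int_0^1\min(t,x)\{1-\max(t,x)\}\,T''(x)\,dx\ge c\lambda\,t(1-t).$$
By regularity, $c\le g_0\le1-c$ on $S$. Hence
$$g_0-g_1\ge c\lambda\quad\text{on }S. \tag{A.9}$$

*Step 5: testing.* Let $\kappa\in(0,\kappa_0]$. With $c_*$ from Lemma A.2, choose
$$\sigma^2=\frac\kappa{c_0},\qquad s=\Big(\frac{c_*\log n}n\Big)^{1/(2\alpha+d)},\qquad\lambda=\min\Big\{\lambda_0,\ \frac{s^{\alpha-2}}{16\|\omega\|_\infty\sigma^2}\Big\}.$$
Then $\delta\le s^{\alpha-2}$ and $\lambda\ge c\min\{1,\rho_n/\kappa\}$. The perturbations have height at most $Cs^\alpha$, so Lemma A.2 applies with a constant $C_1$ that is free of $\kappa$ and $c_*$. It provides priors on the two families whose mixture distributions have total variation distance $o(1)$, uniformly in $\kappa$.

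Any estimator defines a test by selecting the closer of $g_0$ and $g_1$, either in $L^1(S)$ or at $\mathbf 1/2\in S$. The average error probability of this test is at least $1/2-o(1)$. When the test errs, the loss is at least $c\lambda$ by (A.9).

This proves the theorem for $\kappa>0$, with $n_0$ independent of $\kappa$. The case $\kappa=0$ follows because $\mathcal P(0)\supset\mathcal P(\kappa)$ for every $\kappa$. ∎

**Proof of Theorem 3.3.** We fix $\sigma=1/20$ and repeat the preceding construction in infinitely many disjoint ranges of levels. The cells are now aligned with the level sets of $u$, so that different ranges do not interfere.

*Step 1: the base function.* Choose disjoint open intervals $\tilde I_k\subset I$, $k\geq1$, with $\tilde I_{k+1}$ to the left of $\tilde I_k$. Choose nondegenerate closed intervals $I_k\subset\tilde I_k$ and smooth probability densities $\omega_k$ supported in $I_k$. Let $\tilde\omega_k\in C_c^\infty(\tilde I_k)$ take values in $[0,1]$ and equal one on the $2\eta_k$-neighborhood of $I_k$, for some $\eta_k>0$.

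For constants $c_k>0$ and bandwidths $s_k\le1$ chosen below, put
$$\delta_k=c_ks_k^{\alpha-2},\qquad\lambda_k=\frac{\delta_k}{16\|\omega_k\|_\infty}.$$
For $\xi\in\{0,1\}^{\mathbb N}$, define $F$ and $\Lambda_\xi$ to be the identity to the left of $I$ and to satisfy
$$F''=-\sum_k\delta_k\tilde\omega_k,\qquad\Lambda_\xi''/\Lambda_\xi'=\sum_k\xi_k\lambda_k\omega_k .$$
Let $\Lambda$ correspond to $\xi=(1,1,\dots)$.

Fix a small constant $\eta>0$. Choose the $c_k\leq\eta$, independently of the $s_k$, so small that two conditions hold. First, $\sum_{l\ge k}c_l\le\eta_k$ for every $k$. Second, $F$ and every $\Lambda_\xi$ are within $\eta$ of the identity in $C^{\lfloor\alpha\rfloor+1}([-1,4d])$.

On $\tilde I_k$ we have $0\le t-F(t)\le\sum_{l\ge k}c_l$. Hence $F''=-\delta_k$ on the $\eta_k$-neighborhood of $F^{-1}(I_k)$. Since $F'\leq1$ and $\delta_k\geq\lambda_k\|\omega_k\|_\infty$, the function $\Lambda\circ F$ is concave. It follows that
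$$f_1=u+\sigma\big(z_1-z_2-\tfrac14\big)\qquad\text{and}\qquad f_2=\Lambda\circ F\circ u$$
are $C\eta$-regular. Define $w$, $f_0$ and $r_0$ as in (A.6). As before, $f_0$ is $C\eta$-regular with bounded $\|\cdot\|_\alpha$ norm, and (A.7) holds with $G=F\circ u$.

*Step 2: cells of generation $k$.* Use $(u,y)$ as coordinates. For integers $i,j$ with $t_i=is_k/32\in I_k$ and $j\equiv i\pmod{64}$, consider the open cube of half-width $s_k$ centered at
$$\big(F^{-1}(t_i),\,2js_k,\,\tfrac12,\dots,\tfrac12\big).$$
Retain those cubes whose closures lie in the interior of $R$, and group them by $i$. They are disjoint because $F'\le1$.

Along a level curve of $u$ with value in $I$ and $z_3=\dots=z_d=1/2$, let $z_1$ range over $[3/4,1]$. Then $z_2$ ranges over a subinterval of $[\frac1{16},\frac3{16}]$ of length at least $\sigma/8$. So for small $s_k$, each group has at least $c/s_k$ cells. There are at most $Cs_k^{-2}$ cells, each of volume $(2s_k)^d/\sigma$.

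Again for small $s_k$, on these cells $F''(u)=-\delta_k$ and $u\in\tilde I_k$. In particular, different generations are disjoint.

On each cell, add to $r_0$ the function $b$, translated and rescaled to that cell in the coordinates $(u,y)$ and multiplied by $\theta_{kij}\delta_ks_k^2$. Call the result $r_\theta$. Generation $k$ contributes at most $Cc_k$ to its $\|\cdot\|_\alpha$ norm, so the series converges and $\|r_\theta\|_\alpha\le C$. For small $s_k$, the values of $r_\theta$ on cells of generation $k$ lie in $\tilde I_k$.

Write $v_u=v^\top\nabla u$. Since $v^\top\nabla^2u\,v=-|v_y|^2$, the chain rule and Lemma A.1 (i) give, on such a cell,
$$v^\top\nabla^2r_\theta\,v\le-(1-\theta_{kij})\delta_kv_u^2-(1-C\eta)|v_y|^2,\qquad\lambda_k\omega_k(r_\theta)(v^\top\nabla r_\theta)^2\le\frac{\delta_k}2v_u^2+C\eta|v_y|^2 . \tag{A.10}$$

*Step 3: membership in the model.* Suppose that generation $k$ is complete whenever $\xi_k=0$, and has all coefficients at most $1/2$ whenever $\xi_k=1$. Then $\Lambda_\xi\circ r_\theta$ is $C\eta$-regular. On the cells, this follows from (A.10) and the analogue of (A.4). Elsewhere the function equals $(\Lambda_\xi\circ\Lambda^{-1})\circ f_0$, and $\Lambda_\xi\circ\Lambda^{-1}$ is concave with slope $1+O(\eta)$.

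To check least concavity, consider a level $t$ of $r_\theta$. Suppose first that $t\in I_k$ with $\xi_k=0$. Choose $i$ with $|t-t_i|\le s_k/32$, and a cell in group $i$ with coefficient one. By Lemma A.1 (ii), $r_\theta$ is an affine function of $u$ on the central part of this cell, where $|u-F^{-1}(t_i)|\le s_k/16$. Its slope is $1+O(\eta)$ and its value at the center is $t_i+O(\delta_ks_k^2)$, so it takes the value $t$ there. Since $\Lambda_\xi$ is affine on $\tilde I_k$, the Hessian of $\Lambda_\xi\circ r_\theta$ annihilates $e_1$ at that point.

For every other $t$, we have $(\Lambda_\xi\circ\Lambda^{-1})''(\Lambda(t))=0$, and the diagonal point of level $t$ has the same property. By Lemma 2.1 (i),
$$g_{\xi,\theta}=[\Lambda_\xi\circ r_\theta]\in\mathcal G(\kappa_0).$$
As before, uniform $Z$ and $Y=[r_\theta](Z)+\zeta$ define a distribution $P_{\xi,\theta}\in\mathcal P(\kappa_0)$.

*Step 4: conclusion.* On $S$, the function $g_{\xi,\theta}$ depends only on $\xi$. Changing $\xi_k$ from zero to one composes it with a convex map $T$ that fixes $0$ and $1$ and satisfies $T'(1)=e^{\lambda_k}T'(0)$. The support of $T''$ lies in a fixed compact subset of $(0,1)$. The argument for (A.9) therefore gives a separation of at least $2c'\lambda_k$ in $L^1(S)$, for a constant $c'>0$.

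Put $s_k=(c_*\log n_k/n_k)^{1/(2\alpha+d)}$, with $c_*$ from Lemma A.2. The ratio $\lambda_k/\rho_{n_k}$ is positive and does not depend on $n_k$. We can thus choose $n_k\uparrow\infty$ so fast that all the requirements on $s_k$ hold and $a_{n_k}\rho_{n_k}\le c'\lambda_k$.

Let the $\xi_k$ be independent fair coin flips. Given $\xi$, draw the generations independently, generation $k$ from the prior $\pi_{\xi_k}$ of Lemma A.2. Condition on all $\xi_l$ and all generations with $l\neq k$. Lemma A.2 and the testing argument of the previous proof show that the prior mean of
$$p_k(\xi,\theta)=P_{\xi,\theta}\big(\|\widetilde g_{n_k}-g_{\xi,\theta}\|_{L^1(S)}\ge a_{n_k}\rho_{n_k}\big)$$
is at least $1/2-o(1)$. By the reverse Fatou lemma, the prior mean of $\limsup_kp_k$ is at least $1/2$. Hence $\limsup_kp_k\ge1/2$ for some $(\xi,\theta)$. ∎

**Proof of Corollary 3.4.** Part 1 follows from Theorems 3.1 and 3.2. If $r_n=o(\rho_n)$, then Theorem 3.3 with $a_n=\sqrt{r_n/\rho_n}$ rules out the rate $O_p(r_n)$. This proves part 3, since $\rho_n=1$ for $\alpha=2$.

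For $\alpha>2$, the sequence $n^{-\alpha/(2\alpha+2\gamma+d)}$ is $o(\rho_n)$ if $\gamma\le(2\alpha+d)/(\alpha-2)$. Otherwise it eventually exceeds $\rho_n$, and Theorem 3.1 applies. This proves part 2. ∎

**Lemma A.1.** *There is $b\in C_c^\infty((-1,1)^d)$ with the following properties.*

*(i) $v^\top\nabla^2b(z)v\le v_1^2+C|v_y|^2$ for all $z$ and $v$.*

*(ii) On $\{|z_1|\le1/16,\ |y|_\infty\le3/4\}$, the function $b$ depends only on $z_1$ and $\nabla^2b=e_1e_1^\top$.*

**Proof of Lemma A.1.** Let $p\in C_c^\infty((-\frac18,\frac18))$ take values in $[0,1]$ and equal one on $[-\frac1{16},\frac1{16}]$. Let $\beta$ vanish to the left of $-1/8$ and satisfy
$$\beta''(t)=p(t)-2p(t-\tfrac14)+p(t-\tfrac12).$$
The right side is a second difference, so $\beta$ also vanishes to the right of $5/8$. Moreover $\beta''\le1$.

Let $\chi\in C_c^\infty((-1,1)^{d-1})$ take values in $[0,1]$ and equal one on $[-\frac34,\frac34]^{d-1}$. Then $b(z)=\beta(z_1)\chi(y)$ satisfies (ii).

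By Taylor's formula, $0\le1-\chi(y)-x^\top\nabla\chi(y)+C|x|^2$ for all $x$. Minimizing over $x$ gives Glaeser's inequality $|\nabla\chi|^2\le C(1-\chi)$. Hence
$$v^\top\nabla^2b\,v\le\chi v_1^2+C\sqrt{1-\chi}\,|v_1||v_y|+C|v_y|^2\le v_1^2+C|v_y|^2 .\qquad∎$$

**Lemma A.2.** *For every $C_1\ge1$ there is $c_*\in(0,1]$ with the following property. Let $s=(c_*\log n/n)^{1/(2\alpha+d)}$, and consider $n$ observations from*
$$Y=r(Z)+\sum_j\theta_jB_j(Z)+\zeta ,$$
*where $r$ is fixed, $Z$ is uniform, and $\zeta$ is standard normal and independent of $Z$. Suppose that the $B_j$ satisfy $\|B_j\|_\infty\le C_1s^\alpha$ and have disjoint supports of volume at most $C_1s^d$. Suppose that there are at most $C_1s^{-2}$ indices, divided into groups of size at least $1/(C_1s)$.*

*Then, for large $n$, there are a prior $\pi_0$ on complete vectors with entries in $[0,1]$ and a prior $\pi_1$ on vectors with entries in $[0,1/2]$ whose mixture distributions have total variation distance $o(1)$. This bound depends only on $(n,C_1,\alpha,d)$.*

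**Proof of Lemma A.2.** Let $k=\lfloor\log(1/s)/(2\log11)\rfloor$ and $x_l=l/(2k)$ for $0\le l\le k$. By Lagrange interpolation, $p(1)=\sum_lw_lp(x_l)$ for every polynomial $p$ of degree at most $k$, where
$$\sum_l|w_l|\le\sum_l\frac{(2k)^k}{l!\,(k-l)!}=\frac{(4k)^k}{k!}\le11^k\le s^{-1/2}.$$
Since $\sum_lw_l=1$, we may put $W=\sum_lw_l^+=1+\sum_lw_l^-$.

Let $\nu_1$ give mass $w_l^+/W$ to $x_l$. Let $\nu_0$ give mass $w_l^-/W$ to $x_l$ and mass $1/W\ge s^{1/2}$ to the point $1$. These probability measures have the same first $k$ moments.

Take $\pi_1$ to be the product of copies of $\nu_1$. Take $\pi_0$ to be the product of copies of $\nu_0$, conditioned on completeness. The conditioning changes the prior by at most $C_1s^{-2}\exp(-s^{-1/2}/C_1)=o(1)$ in total variation, so it suffices to compare the two product priors.

By Chernoff's inequality, with probability $1-o(1)$ each support contains at most $2C_1ns^d$ design points. Condition on such a design. The sufficient statistics for the $\theta_j$ are independent normal variables with unit variance and means $\theta_j\mu_j$, where
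$$\mu_j^2=\sum_{l=1}^nB_j(Z_l)^2\le2C_1^3c_*\log n .$$
For large $n$ we have $k\ge c\log n$, with $c$ independent of $c_*\le1$. We can therefore choose $c_*$ so that $e\mu_j^2/k\le11^{-12}$.

Expand the likelihood ratio $\exp(\theta\mu_jx-\theta^2\mu_j^2/2)$ in Hermite polynomials. The moments of $\nu_0$ and $\nu_1$ agree up to order $k$ and differ by at most one thereafter. So, under the standard normal law, the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$\sum_{l>k}\frac{\mu_j^{2l}}{l!}\le\sum_{l>k}\Big(\frac{e\mu_j^2}l\Big)^l\le2\cdot11^{-12(k+1)}\le2s^6 .$$
Each index thus contributes at most $s^3$ to the total variation distance. The sum over all indices is at most $C_1s=o(1)$. ∎

## References

Breunig, C. and S. Martin (2020). Nonclassical measurement error in the outcome variable. arXiv:2009.12665.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

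Cavanagh, C. and R. P. Sherman (1998). Rank estimators for monotonic index models. *Journal of Econometrics* 84, 351–381.

Chambers, C. P., F. Echenique and N. S. Lambert (2023). Recovering utility. arXiv:2301.11492.

Debreu, G. (1976). Least concave utility functions. *Journal of Mathematical Economics* 3, 121–129.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16, 1390–1420.

Fenchel, W. (1953). *Convex Cones, Sets, and Functions.* Lecture notes, Princeton University.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics* 35, 303–316.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Archive for Rational Mechanics and Analysis* 62, 1–52.

Horowitz, J. L. and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics* 35, 2589–2619.

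Kannai, Y. (1977). Concavifiability and constructions of concave utility functions. *Journal of Mathematical Economics* 4, 1–56.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lewbel, A. and O. Linton (2007). Nonparametric matching and efficient estimators of homothetically separable functions. *Econometrica* 75, 1209–1227.

Matzkin, R. L. (1990). Least concavity and the distribution-free estimation of nonparametric concave functions. Cowles Foundation Discussion Paper 958.

Matzkin, R. L. (1994). Restrictions of economic theory in nonparametric methods. *Handbook of Econometrics* 4, 2523–2558.

Matzkin, R. L. (2007). Nonparametric identification. *Handbook of Econometrics* 6, 5307–5368.

Rockafellar, R. T. (n.d.). Variational analysis of preference relations and their utility representations. Manuscript, University of Washington.

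Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.
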